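# ON THE CHOICE OF THE INITIAL DUAL SOLUTION FOR THE TRANSPORTATION PROBLEM ON A NETWORK

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Fujisawa [1] extended the primal-dual method of Ford and Fulkerson [2] to the transportation problem on a network. He closed with the remark that the method would gain from a general way of finding a better initial dual solution than zero. Zadeh [3] later showed that the zero start may cost exponentially many cycles. An optimal dual solution, on the other hand, is a start which needs one cycle. We ask what a start must know about the problem in order to avoid the exponential behaviour.

Two answers are given. Both concern networks with infinite capacities and starts which are dual feasible.

**(I) The costs are not enough.** There is a Hitchcock cost matrix with $4(r+1)$ rows and $8(r+1)$ columns, and there are eight sets of supplies and demands for it, such that every start needs at least $\lfloor (2^r-1)/(r+1)\rfloor$ cycles on one of the eight problems. The number eight cannot be lowered to two: any two Hitchcock problems with the same matrix have a common start which needs polynomially many cycles.

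**(II) On a general network, a good start may have to contain the solution.** Every nondegenerate problem with $m$ arcs can be enlarged, by $O(mr)$ nodes and without solving it, so that any start which needs fewer than $2^r-1$ cycles shows which arcs are tight in the optimal dual solution of the original problem. Thus a general method of finding good starts, even one which uses all the data, is itself a method of solution.

Earlier work on starts for this kind of method relates the amount of computation to the distance from the start to an optimum. Murota and Shioura [4] count the steps exactly when they have unit length, and Dinitz et al. [5] and Sakaue and Oki [6] give upper bounds for predicted dual solutions. The lower bounds of Zadeh [3] and of Disser and Skutella [7] concern one prescribed start. Their doubling construction is our building block. The closest result known to us which covers all choices at once is that of Black and Xue [8]. They construct general polytopes with an objective function from which every parametric direction meets exponentially many optima. We know of no such result for the starts of the primal-dual method.

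## FORMULATION OF THE PROBLEM

A network has $n$ nodes and at most one arc $ij$ for each ordered pair. The arc has an integer cost $d_{ij}$ and infinite capacity. Each node has an integer net supply, and these sum to zero. A node is a source if its net supply is positive and a sink if it is negative. We assume that an optimal flow exists. In the Hitchcock problem the sources are the rows of a matrix, the sinks are its columns, and the arcs lead from rows to columns.

For a real vector $\alpha$, the *slack* of the arc $ij$ is

$$d_{ij}-\alpha_i+\alpha_j . \tag{1}$$

We call $\alpha$ *feasible* if no slack is negative, and an arc *tight* if its slack is zero. A *start* is any feasible vector $h$. A source or sink is *saturated* when its whole supply or demand has been shipped.

The method begins with $\alpha=h$ and the flow $x=0$, and repeats the following *cycle*. A path is admissible if it traverses tight arcs forward and arcs with positive flow backward.

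*Step 1.* Augment the flow as much as possible along admissible paths from unsaturated sources to unsaturated sinks, until no such path remains.

*Step 2.* If all sources are saturated, stop. Otherwise let $S$ be the set of nodes reached from unsaturated sources by admissible paths. Increase $\alpha$ on $S$ by the largest amount which keeps it feasible.

This is the procedure of [1], begun at zero after each cost has been replaced by its slack under $h$. The replacement gives the start its full effect. Without it, every flow met is a cheapest flow of its amount for the original costs, and the matrix of Lemma 3 below needs $2^r$ cycles whatever the start may be.

If Step 1 leaves the flow unchanged, then $S$ is strictly larger than before. Hence each flow lasts for at most $n$ cycles, and the method terminates. The final $\alpha$ is an optimal dual solution.

We regard the increases in Step 2 as taking place continuously. Let $t$ be their total so far, and $\alpha(t)$ the dual vector at time $t$. Each cycle has one flow and occupies a closed interval of time. To the last cycle we assign all remaining times, with $\alpha$ held fixed. The next two lemmas are standard.

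**Lemma 1.** Let $x$ be the flow of a cycle and let $t$ belong to its interval. Then $\alpha(t)$ is feasible, $x$ uses only tight arcs, and

$$0\le \alpha_v(t)-h_v\le t \qquad\text{for every node } v. \tag{2}$$

Equality holds on the right at unsaturated sources, and on the left at unsaturated sinks.

*Proof.* An arc with positive flow is admissible in both directions. Its ends are therefore both in $S$ or both outside, and it stays tight. Inequality (2) is immediate. A saturated node stays saturated, so an unsaturated source has belonged to every set $S$, and an unsaturated sink to none. (Q.E.D.)

Suppose that all arcs lead from rows to columns. A *partial shipment* is a flow $x\ge0$ whose row sums and column sums do not exceed the supplies and demands. Put

$$F_t(x)=\sum_{ij}(d_{ij}-h_i+h_j-t)\,x_{ij}. \tag{3}$$

**Lemma 2.** The flow of a cycle minimizes $F_t$ over all partial shipments, for every $t$ in its interval.

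*Proof.* With $\alpha=\alpha(t)$, the coefficient in (3) is

$$(d_{ij}-\alpha_i+\alpha_j)-(t-\alpha_i+h_i)-(\alpha_j-h_j).$$

All three brackets are nonnegative. The first vanishes on arcs with positive flow, the second at unsaturated rows, and the third at unsaturated columns. So the flow minimizes each of the three resulting sums separately. (Q.E.D.)

## A BAD MATRIX

The following is a variant of the examples in [3] and [7]. Put $M=2^r$. Let $Z_r$ be the matrix with rows and columns $0,1,\dots,r$ and entries

$$z_{ij}=2^{\max(i,j)}-1\quad(i\ne j),\qquad z_{ii}=2(2^i-1). \tag{4}$$

Row $0$ and column $0$ have supply and demand $1$. For $i\ge1$, row $i$ and column $i$ have supply and demand $2^{i-1}$. The total supply is $M$, and all entries lie in $[0,2M-2]$. Let $\psi_r(\mu)$ be the least cost of a partial shipment of total amount $\mu$.

**Lemma 3.** For $\mu=1,\dots,M$, the function $\psi_r$ is linear on $[\mu-1,\mu]$ with slope $2(\mu-1)$.

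*Proof.* This is clear for $r=0$. Let $r\ge1$. Consider a partial shipment of real amount $\mu$ which places $w$ in the submatrix $Z_{r-1}$ and $z$ in the corner $rr$. Its cost is at least

$$\psi_{r-1}(w)+(M-1)(\mu-w+z). \tag{5}$$

Adding the constraints of the rows and columns of $Z_{r-1}$ gives $2w+(\mu-w-z)\le M$. Also $w\le\mu$. Hence $w\le w_0+z$, where $w_0=\min(\mu,M-\mu)$.

By induction, the slopes of $\psi_{r-1}(w)-(M-1)w$ lie between $-(M-1)$ and $0$. Therefore (5) is at least

$$\psi_{r-1}(w_0)+(M-1)(\mu-w_0). \tag{6}$$

This value is attained. Ship $w_0$ optimally in $Z_{r-1}$. If $\mu>M/2$, also fill its columns from row $r$ and empty its rows into column $r$.

Thus $\psi_r=\psi_{r-1}$ on $[0,M/2]$. For an integer $\mu>M/2$, the slope of (6) on $[\mu-1,\mu]$ is $2(M-1)-2(M-\mu)=2(\mu-1)$. (Q.E.D.)

## STARTS WHICH DEPEND ON THE COSTS ONLY

Let $r\ge2$, and put

$$\rho=r+1,\qquad Q=\left\lfloor\frac{M-1}{\rho}\right\rfloor,\qquad \Lambda=\rho Q<M,\qquad W=2M.$$

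The *basic problem* has two groups of rows $R,R'$ and two groups of columns $C,C'$, each with $\rho$ members. The groups $R$ and $C$ have the supplies and demands of $Z_r$. Every row of $R'$ has supply $Q$, and every column of $C'$ has demand $Q$. The costs are given in Table 1.

| | $C$ | $C'$ |
|---|---|---|
| $R$ | $Z_r$ | all $W$ |
| $R'$ | all $W$ | all $3W$ |

Table 1

Suppose that a row of $R'$ and a column of $C'$ are served last. The flow between them must then withdraw the shipments already made in $Z_r$, and it does so through the breakpoints of $\psi_r$, in whatever order those shipments were made. The next lemma makes this precise.

**Lemma 4.** Suppose that the minimum of $h$ on $R\cup R'$ is attained at $i^*\in R'$, and its maximum on $C\cup C'$ at $j^*\in C'$. For each integer $\lambda_0$ with $\Lambda-Q<\lambda_0<\Lambda$, there is a number $t$ such that every minimizer of $F_t$ ships exactly $\lambda_0$ from $R'$.

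*Proof.* Put $\mu=M-\lambda_0$, so that $2\le\mu\le M-1$, and let

$$t=2W-h_{i^*}+h_{j^*}-(2\mu-1). \tag{7}$$

For every row $i$ and column $j$,

$$-h_i+h_j-t\le 2\mu-1-2W<-W.$$

Hence all coefficients of $F_t$ outside $R'\times C'$ are negative.

Let $x$ be a minimizer. If a column of $C$ were unsaturated, every row would have to be saturated. This is impossible, since total supply equals total demand. So $C$ is saturated, and likewise $R$.

Since $R'$ can supply only $\Lambda<M$, some arc $ij$ of $R\times C$ has positive flow. If an arc $i'j'$ of $R'\times C'$ also had positive flow, moving flow from these two arcs to $i'j$ and $ij'$ would decrease $F_t$. So no arc of $R'\times C'$ is used.

It follows that, for some $\lambda\in[0,\Lambda]$, the shipment sends $\lambda$ from $R'$ to $C$, sends $\lambda$ from $R$ to $C'$, and sends $M-\lambda$ from $R$ to $C$. For a given $\lambda$, the least value of $F_t$ over such shipments is, apart from a constant,

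$$\psi_r(M-\lambda)+(2W-t)\lambda+U(\lambda)+V(\lambda). \tag{8}$$

Here $U(\lambda)$ is the least value of $-\sum h_i\lambda_i$ when $\lambda$ is divided among the rows of $R'$ in amounts $0\le\lambda_i\le Q$. Similarly, $V(\lambda)$ is the least value of $\sum h_j\lambda_j$ for the columns of $C'$.

Both functions are convex. On $[\Lambda-Q,\Lambda]$ their slopes are $-h_{i^*}$ and $h_{j^*}$. On this interval, by (7), the convex function (8) equals $\psi_r(M-\lambda)+(2\mu-1)\lambda$ plus a constant. By Lemma 3, its slope is $-1$ just below $\lambda_0$ and $+1$ just above. So $\lambda_0$ is its only minimizer. (Q.E.D.)

We now superpose eight basic problems, so that no start escapes the hypothesis of Lemma 4.

**Theorem 1.** For every $r\ge2$ there are a matrix with $4(r+1)$ rows and $8(r+1)$ columns, and eight sets of positive integer supplies and demands, with the following property. For every start, the method takes at least $Q=\lfloor(2^r-1)/(r+1)\rfloor$ cycles on one of the eight problems.

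*Pro.* Take four groups of rows $R(e,a)$ and eight groups of columns $C(z,a)$, each with $\rho$ members. Here $e,a\in\{0,1\}$ and $z=(z_0,z_1)\in\{0,1\}^2$. For each of the eight pairs $(e,z)$, assign the costs of Table 1 to

$$R=R(e,z_e),\quad R'=R(e,1-z_e),\quad C=C(z,e),\quad C'=C(z,1-e). \tag{9}$$

Every entry of the matrix is thereby defined exactly once.

In problem $(e,z)$, give the groups (9) the supplies and demands of the basic problem, multiplied by $N=25\rho$. Call the other $2\rho$ rows and $6\rho$ columns idle. Give each idle row supply $3$ and each idle column demand $1$.

Let $h$ be any start. For each $e$, choose $z_e$ so that $R(e,1-z_e)$ contains a minimum of $h$ on $R(e,0)\cup R(e,1)$. With $z$ now fixed, choose $e$ so that $C(z,1-e)$ contains a maximum of $h$ on $C(z,0)\cup C(z,1)$. Then the groups (9) satisfy the hypothesis of Lemma 4.

It remains to account for the idle nodes. Fix $\lambda_0$ and $t$ as in Lemma 4. Let $x'$ minimize $F_t$ in problem $(e,z)$, and let $x$ minimize it when the idle nodes are deleted. Regard both as circulations by adding a common source $P_0$, a common sink, and a return arc, all new arcs having cost zero. Decompose $x'-x$ into flows on simple circuits which agree with it in sign on every arc.

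The circuits which meet idle nodes carry at most $12\rho$ in all. Let $y$ be the sum of the other circuits. Then $x+y$ and $x'-y$ are feasible in their respective problems. Optimality of $x$ and $x'$ gives $F_t(y)=0$, so $x+y$ is also a minimizer. By Lemma 4 it ships $N\lambda_0$ from $R'$.

A simple circuit passes through $P_0$ at most once. Therefore the amount which $x'$ ships from $R'$ differs from $N\lambda_0$ by at most $12\rho<N/2$. In particular $x'\ne0$. This implies $t\ge0$, since all coefficients of (3) are positive when $t<0$.

By Lemma 2, the $Q-1$ values of $\lambda_0$ give $Q-1$ different flows of the method. The final flow ships $N\Lambda$ from $R'$ and differs from all of them. (Q.E.D.)

**Corollary 1.** Place $s$ copies of this matrix side by side, with no arcs between different copies. Each start takes fewer than $Q$ cycles on at most $7^s$ of the resulting $8^s$ problems. Hence, for any collection of fewer than $(8/7)^s$ starts, one of the problems needs at least $Q$ cycles from all of them.

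*Proof.* The minimization of $F_t$ separates over the copies. The preceding proof applies as soon as one copy receives the problem selected for it by $h$. (Q.E.D.)

Two problems never suffice for Theorem 1, because the rows of a start can serve one problem and its columns the other.

**Theorem 2.** Any two Hitchcock problems with the same matrix, and with $n$ rows and columns in all, have a common start from which each takes at most $n^2$ cycles.

*Proof.* Let $\alpha'$ and $\alpha''$ be optimal dual solutions of the two problems. Put $h=\alpha'$ on the rows and $h=\alpha''+c$ on the columns, with $c$ large enough to make $h$ feasible.

For the first problem, write the coefficient in (3) as

$$(d_{ij}-\alpha'_i+\alpha'_j)+(\kappa_j-t),\qquad \kappa_j=h_j-\alpha'_j.$$

Take an optimal flow and delete its shipments to columns with $\kappa_j\ge t$. The result minimizes both parts of $F_t$ at once. Hence, if $t$ differs from every $\kappa_j$, each minimizer saturates the columns with $\kappa_j<t$ and leaves the others empty.

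Every cycle occupies an interval of positive length. By Lemma 2, the amount shipped therefore takes at most $n$ values. Each change of flow increases this amount, and each flow lasts for at most $n$ cycles. For the second problem, interchange rows and columns. (Q.E.D.)

## A LOCK

We return to general networks and construct a part which forces a start to commit itself to one of two alternatives. Let $r\ge1$, $M=2^r$, and

$$D=4(r+2)M,\qquad \Delta=11D.$$

A *counter* consists of the rows, columns, arcs, supplies and demands of $Z_r$, together with two nodes $\sigma,\tau$ of supply zero. An arc of cost $M-1$ leads from $\sigma$ to each column, and from each row to $\tau$. Every ordered pair of its $2r+4$ nodes which is still without an arc receives one of cost $D$. Thus every feasible $\alpha$ satisfies

$$|\alpha_u-\alpha_v|\le D\qquad\text{within a counter.} \tag{10}$$

A flow in the counter has *throughput* $w$ if it saturates all rows and columns, while $w$ units enter from outside at $\sigma$ and leave at $\tau$. Let $f(w)$ be the least cost of such a flow. The function $f$ is convex.

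**Lemma 5.** For $k=1,\dots,M$, the slope of $f$ on $[k-1,k]$ is $2k-2$. If $\alpha$ is feasible and a flow of throughput $w$ uses only tight arcs, then $\alpha_\sigma-\alpha_\tau$ is a subgradient of $f$ at $w$.

*Proof.* For $0\le w\le M$, the least cost without the arcs of cost $D$ is $\psi_r(M-w)+2(M-1)w$. These arcs give no improvement, since a simple residual circuit using one of them costs at least $D-(2r+3)(2M-2)>0$. The slopes now follow from Lemma 3.

The cost of any flow of throughput $w'$ is at least $c+w'(\alpha_\sigma-\alpha_\tau)$, where $c$ is the sum of the net supplies weighted by $\alpha$. Equality holds for a flow on tight arcs. This proves the second assertion. (Q.E.D.)

A *lock* consists of seven counters, numbered $g=0,\dots,6$, and four nodes $A_0,B_0,A_1,B_1$. For $y=0,1$ and each $g$, it has the arcs

$$A_y\sigma_g\ \text{ of cost } gy\Delta,\qquad \tau_gB_y\ \text{ of cost }(6-g)y\Delta. \tag{11}$$

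The lock may be placed in any network, provided that the counters have no further arcs. The nodes $A_y,B_y$ may have supplies and further arcs.

For a given $y$, denote the slacks of the two arcs (11) by $p_g$ and $q_g$. Put

$$\theta_g=\alpha_{\sigma_g}-\alpha_{\tau_g},\qquad \Theta_y=\alpha_{A_y}-\alpha_{B_y}-6y\Delta.$$

Then

$$p_g+q_g=\theta_g-\Theta_y. \tag{12}$$

We say that a start $h$ *fits* $y$ if, at $\alpha=h$,

$$\min(p_g,q_g)\le3D\qquad(g=1,\dots,5). \tag{13}$$

**Lemma 6.** No start fits both $0$ and $1$.

*Proof.* Suppose that $h$ fits $y$, and put $u_g(y)=h_{\sigma_g}+gy\Delta$. If $p_g\le3D$, then $u_g(y)$ lies in $[h_{A_y},h_{A_y}+3D]$. If $q_g\le3D$, then by (10) it lies in $[c-4D,c+D]$, where $c=h_{B_y}+6y\Delta$. So the five numbers $u_g(y)$ lie in two intervals of length at most $5D$.

If this holds for both values of $y$, two of the five counters, say $g$ and $g'$, share an interval both times. Subtracting $u_g(0)-u_{g'}(0)$ from $u_g(1)-u_{g'}(1)$ gives $|g-g'|\Delta\le10D$, a contradiction. (Q.E.D.)

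**Lemma 7.** Suppose that the final dual solution has $\Theta_y\ge2M-2$. If the start does not fit $y$, the method takes at least $M-1$ cycles.

*Proof.* Choose $g\in\{1,\dots,5\}$ such that $p_g(0)>3D$ and $q_g(0)>3D$ at time zero. By (10) and (12), $\Theta_y(0)<0$. By continuity, for each $k=1,\dots,M-1$ there is a time $t$ with $\Theta_y(t)=2k-1$. Let $x$ be the flow of a cycle containing $t$. It suffices to show that $x$ sends exactly $k$ units along $A_y\sigma_g$.

At time $t$, (10) and (12) give

$$0\le p_{g'}\le D,\qquad 0\le q_{g'}\le D\qquad(g'=0,\dots,6). \tag{14}$$

(a) *All rows and columns of counter $g$ are saturated.* If a row $v$ were unsaturated, Lemma 1 would give

$$\alpha_v(t)-\alpha_{A_y}(t)\ge h_v-h_{A_y}.$$

Applying (10) at times $0$ and $t$, we would obtain $p_g(t)\ge p_g(0)-2D>D$. If a column $v$ were unsaturated, Lemma 1 would give

$$\alpha_{B_y}(t)-\alpha_v(t)\ge h_{B_y}-h_v,$$

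and hence $q_g(t)\ge q_g(0)-2D>D$. Both contradict (14).

(b) *The arcs $A_{1-y}\sigma_g$ and $\tau_gB_{1-y}$ carry no flow.* As a function of $g'$, the slack of $A_{1-y}\sigma_{g'}$ is $p_{g'}$ plus an affine function of slope $\Delta$ or $-\Delta$. By (14) it is strictly monotone in $g'$. It is nonnegative at $g'=0$ and $g'=6$, and so it is positive at $g$. The same argument applies to $\tau_gB_{1-y}$.

By (a) and (b), counter $g$ has a throughput $w$, equal to the flow on each of $A_y\sigma_g$ and $\tau_gB_y$. By (12), $\theta_g\ge2k-1$, and Lemma 5 gives $w\ge k>0$. Both arcs are therefore tight, so $\theta_g=2k-1$. Lemma 5 now gives $w=k$. (Q.E.D.)

## STARTS WHICH DEPEND ON ALL THE DATA

We call a problem *nondegenerate* if it has an integral optimal flow whose positive arcs, taken without direction, connect all the nodes. Its optimal dual solution is then unique up to an additive constant, and may be taken integral.

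The usual perturbation reduces any problem on a strongly connected network to this case. Multiply the net supplies by $n$, add $1$ at all nodes but one, and subtract $n-1$ at the remaining node. In a spanning tree solution, each arc then carries $n$ times its former flow plus an integer of absolute value between $1$ and $n-1$. So an optimal tree has positive flows, and it is also optimal for the original supplies.

**Theorem 3.** Let $I$ be a nondegenerate problem with $n\ge2$ nodes, $m$ arcs and nonnegative costs, and let $r\ge1$. There is a problem $I'$, given by explicit formulas in the data of $I$, with the following properties.

1. It has $n+(14r+32)m$ nodes, $O(mr^2)$ arcs and nonnegative integer costs. Its data have $O(r+\log m)$ more binary digits than those of $I$.
2. Let $h$ be any start for $I'$ from which the method takes fewer than $2^r-1$ cycles. For each arc of $I$, a bounded number of additions and comparisons on $h$ decides whether that arc is tight in the optimal dual solution of $I$.

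*Proof.* Multiply the costs of $I$ by $\Gamma=28\Delta$, and its net supplies by $7Mm+1$. For each arc $ij$ of $I$, add a lock in which $A_0,A_1$ have supply $7M$ and $B_0,B_1$ have demand $7M$. Put $c=\Gamma(d_{ij}-\tfrac12)$, where $d_{ij}$ is the original cost, and attach the lock by four arcs:

$$A_1i\ \text{ of cost } -c,\qquad iB_0\ \text{ of cost } c,\qquad A_0j\ \text{ and }\ jB_1\ \text{ of cost } 0. \tag{15}$$

No arc enters $A_y$, and none leaves $B_y$. Adding a constant to all costs at such a node only shifts the corresponding coordinate of the dual vectors. In this way all costs can be made nonnegative. We keep (15) for the proof.

Let $\alpha^*$ be the optimal dual solution of $I$. For the lock of $ij$, let $y=1$ if $ij$ is tight under $\alpha^*$, and $y=0$ otherwise. We shall construct an optimal flow of $I'$ and a dual solution $\alpha$ which proves it optimal.

*The dual solution.* On the nodes of $I$, put $\alpha=\Gamma\alpha^*$. For the lock of $ij$, put $\xi_1=\alpha_i-c$ and $\xi_0=\alpha_j$. The arcs (15) require

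$$\alpha_{A_e}\le\xi_e,\qquad \alpha_{B_e}\ge\xi_{1-e}\qquad(e=0,1). \tag{16}$$

The slack of $ij$ under $\alpha^*$ is a nonnegative integer, so $\xi_y-\xi_{1-y}\ge\Gamma/2$. With $\ell=(\xi_0+\xi_1)/2$, this gives

$$\xi_y\ge\ell+7\Delta,\qquad \xi_{1-y}\le\ell-7\Delta. \tag{17}$$

Take an optimal dual solution of a counter for throughput $M-\tfrac12$. By Lemma 5 it has $\alpha_\sigma-\alpha_\tau=2M-2$. Since $f$ is linear on $[M-1,M]$, it is also optimal for throughput $M$. Use it in counter $g$, shifted so that $\alpha_{\sigma_g}=\ell-gy\Delta$, and put

$$\alpha_{A_y}=\ell,\qquad \alpha_{B_y}=\ell-6y\Delta-(2M-2),$$

$$\alpha_{A_{1-y}}=\xi_{1-y},\qquad \alpha_{B_{1-y}}=\xi_y.$$

The values at $A_y$, at $B_y$ and in the counters are within $7\Delta$ of $\ell$. By (17), the constraints (16) and those of the arcs (11) all hold. Moreover, the arcs (11) at $A_y,B_y$ are tight, and so are the arcs (15) at $A_{1-y},B_{1-y}$.

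*The flow.* Send $M$ units from $A_y$ to $B_y$ through each counter, optimally within the counter. Serve $A_{1-y}$ and $B_{1-y}$ by their arcs (15). This adds $7M$ units at one end of $ij$ and removes $7M$ at the other.

Within $I$, take $7Mm+1$ times the flow given by nondegeneracy. Route all these additions and removals along a spanning tree of its positive arcs. The flow on a tree arc changes by at most $7Mm$ and remains positive. We obtain a feasible flow of $I'$ on tight arcs, which is therefore optimal.

*Reading the start.* The final dual solution of the method is optimal, so all arcs used by the constructed flow are tight under it. By (12) and Lemma 5, it satisfies $\Theta_y=\theta_g\ge2M-2$ in each lock.

If the method takes fewer than $M-1$ cycles, Lemma 7 shows that $h$ fits $y$ in every lock. By Lemma 6 it does not fit $1-y$. Hence $ij$ is tight under $\alpha^*$ exactly when $h$ fits $1$ in its lock, and this is decided by (13). (Q.E.D.)

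The tight arcs connect all nodes of $I$, so one search through them recovers $\alpha^*$.

**Corollary 2.** Fix $0<\varepsilon<1$. Suppose that a procedure returns, for every problem with $n$ nodes and nonnegative costs, a rational start from which the method takes at most $2^{n^{1-\varepsilon}}$ cycles. Then one call of the procedure, on a problem of polynomial size, gives the optimal dual solution of any nondegenerate problem with nonnegative costs, without any cycle being performed. The procedure cannot belong to the parallel class NC unless $\mathrm{NC}=\mathrm{P}$.

*Proof.* In Theorem 3, take $r$ to be a sufficiently large fixed power of $m+1$. The number $n'=O(mr)$ of nodes of $I'$ then satisfies $2^{(n')^{1-\varepsilon}}<2^r-1$. This proves the first assertion.

The maximum flow problem with binary capacities is P-complete [9]. Its value is obtained from a minimum cost problem by adding a bypass arc of cost one. Capacities are removed by the standard replacement of each arc by a node with a demand. Expensive arcs then make the network strongly connected, and the perturbation above makes the problem nondegenerate. These transformations, the construction of $I'$, and the recovery of $\alpha^*$ and of the optimal value can all be carried out in NC. (Q.E.D.)

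## CONCLUSIONS

No rule which looks only at the costs can supply a start that always keeps the primal-dual method polynomial, even for the Hitchcock problem. On general networks, a rule which looks at all the data can do so only if it is able to solve the transportation problem exactly.

These are worst-case statements, and they are consistent with the savings which good starts give in practice. They concern the method of [1], which labels from all unsaturated sources at once. They do not cover scaling methods, or starts which violate the dual constraints and saturate arcs of finite capacity. The lock uses arcs which a bipartite network does not have, so Theorem 3 is not asserted for the Hitchcock problem.

By Theorems 1 and 2, the least number of Hitchcock problems with a common matrix which can make every start exponential lies between three and eight. We have not determined it.
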